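# Oracle Rates for Non-convex Total Generalized Variation and the Role of the Exponent 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

In experiments, non-convex total generalized variation (TGV) recovers planar facets and sharp edges better than convex models. We give a theory for this effect. With square-root potentials and a single weight set by the noise level, the model adapts to an unknown piecewise planar scene. For a roof of bounded height with $K$ well-shaped facets of arbitrary orientation, the squared error summed over all $n^2$ pixels is $O(K\log^3 n)$. A linear program attains the same bound. Rounding its solution minimizes the non-convex energy globally up to an additive error $O(K\log^5 n)$, and provides a starting point from which iteratively reweighted $\ell_1$ minimization is provably accurate. In contrast, every convex regularizer has error of order at least $n$ on some scene with two facets. We also show that polylogarithmic error forces the second-order potential to be the square root, up to logarithmic factors.

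## 1. Introduction

A non-convex regularizer has to justify itself twice. Its minimizers must be better than those of convex models, and it must be possible to compute them.

Ochs, Dosovitskiy, Brox, and Pock [12] extended iteratively reweighted $\ell_1$ minimization (IRL1) to computer vision problems and applied it to a non-convex variant of TGV [1]. Their depth maps show flat roofs and sharp discontinuities at the same time. Their analysis gives energy descent and stationarity. It does not say how close the result is to the true scene or to the global minimum, nor which potential should be used.

We answer these questions for denoising on an $n\times n$ grid.

- We prove an oracle inequality for non-convex TGV with exponent $p=1/2$ (Theorem 1). For roofs, the error is governed by the number of facets rather than by the length of the creases.

- We give a polynomial-time algorithm with the same error bound. It also finds a nearly global minimizer, and all IRL1 iterates started there are accurate (Theorem 2).

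- We show that no convex regularizer satisfies the inequality (Theorem 3). In a class of TGV models that includes convex TGV, no second-order exponent other than $1/2$ does either (Theorem 4).

The exponent comes from scaling. A pyramid of width $r$ and unit Euclidean norm has slope of order $r^{-2}$ and creases of length of order $r$. Under a potential $\varphi$ it costs about $r\varphi(r^{-2})$. White noise excites all these pyramids equally, and only the square root charges them equally.

## 2. Related work

Exponents near $1/2$ are commonly motivated by image statistics [10]. The theory of non-convex image models covers edge recovery [11], continuum formulations [7], and convergence to critical points [12, 13]. We are not aware of an earlier risk bound for non-convex TGV. That concave penalties reduce shrinkage bias is classical in regression [4], and Theorem 3 rests on this idea.

For convex total variation (TV), Hütter and Rigollet [8] proved oracle inequalities in terms of the variation or the length of the edge set. We use their estimate of the noise. The bounds of Fan and Guan [5] for the $\ell_0$ edge penalty also scale with this length. Even for a fixed number of rectangles, the worst-case total squared error of tuned TV is of order $n^{1/2}$, up to logarithms [2, 19].

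Nearly parametric rates are known for univariate trend filtering [6] and for mixed differences with axis-parallel edges [14]. Sadhanala et al. [15] develop a minimax theory for higher-order convex penalties on grids, and leave adaptation to piecewise polynomials unresolved.

Estimators that search explicitly over geometric partitions, such as wedgelets [3] and platelets [18], also adapt to polygonal scenes. Our contribution is that a local variational energy does so, although it has no dictionary of shapes. The algorithm uses the standard local polytope relaxation [17] and a hierarchical rounding in the spirit of Kleinberg and Tardos [9]. Their analysis loses a multiplicative factor, whereas we need an additive bound.

## 3. A non-smooth and non-convex TGV model

Let $\Omega=\{1,\dots,n\}^2$, $n\ge2$. We observe $y=f+\xi$, where the entries of $\xi$ are independent $N(0,\sigma^2)$ variables, $\sigma\ge 0$. Norms are unnormalized, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

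For $u\colon\Omega\to\mathbb R$, $w\colon\Omega\to\mathbb R^2$, and a grid edge $e=(x,x+e_i)$, put
$$(\nabla u)_e=u(x+e_i)-u(x),\qquad (\nabla u-w)_e=(\nabla u)_e-w_i(x).$$
We consider
$$
\begin{aligned}
F(u,w)&=\tfrac12\|u-y\|^2+R(u,w),\\
R(u,w)&=\sum_e\varphi_1\big(|(\nabla u-w)_e|\big)+\sum_e\sum_{i=1}^2\varphi_2\big(|(\nabla w_i)_e|\big),
\end{aligned}\tag{1}
$$
subject to $\|w\|_\infty\le\lambda$, where $\lambda>0$ and
$$
\varphi_1(t)=2\lambda^{3/2}\big(\sqrt{t+\lambda}-\sqrt\lambda\big),\qquad
\varphi_2(t)=\lambda^{3/2}\big(\sqrt{t+\varepsilon}-\sqrt\varepsilon\big),\qquad 0\le\varepsilon\le\lambda/n^2.\tag{2}
$$
This is the model of [12, Eq. (15)] with the regularized $\ell_{1/2}$ potential and two adjustments: the two terms have different smoothing constants, and the slopes are bounded. Both potentials are concave and vanish at zero, hence subadditive.

### 3.1. An oracle inequality for piecewise planar scenes

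A *scene* is a partition of $\Omega$ into *facets*, with an affine function on each facet whose partial derivatives lie in $[-\lambda,\lambda]$. It defines an image $v$ and a slope field $\omega$.

A *line* is a row or a column. A *run* is a maximal interval of a line within one facet. A *break* is an edge between two consecutive runs. For a break $e$ in direction $i$, let $h_e=|(\nabla v-\omega)_e|$ and $\kappa_e=|(\nabla\omega_i)_e|$. The *complexity* of the scene is
$$
\Gamma=\lambda^2\sum_{\text{runs }I}\frac1{|I|}+\sum_{\text{breaks }e}\gamma_e,\qquad
\gamma_e=\begin{cases}\lambda h_e,&h_e<H\lambda,\\ \lambda^{3/2}\sqrt{\kappa_e},&h_e\ge H\lambda.\end{cases}\tag{3}
$$
Here $H\ge4$ is an absolute constant fixed below. Note that $\Gamma\ge2\lambda^2$. A well-shaped facet contributes only $O(\log n)$ to the first sum, whatever its size. We set
$$B(f)=\inf_{\text{scenes}}\big(\|v-f\|^2+\Gamma\big).$$

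**Theorem 1.** *There is an absolute constant $C_0$ such that, if $\lambda\ge C_0\sigma\log n$, then with probability at least $1-n^{-2}$ every feasible $(u,w)$ satisfies*
$$\|u-f\|^2\le C\big(B(f)+F(u,w)-\min F\big).$$

### 3.2. Error analysis

Dividing all intensities and slopes by $\lambda$ divides $F$ and $B$ by $\lambda^2$. We therefore take $\lambda=1$ in the proofs of Section 3. Then $\varphi_1$ is 1-Lipschitz, $\varphi_2(t)\le\sqrt t$, and
$$\varphi_2(t)\ge\sqrt t/4\qquad\text{for }t\ge n^{-2}/2.\tag{4}$$

The analysis has three steps:

1. Show that splitting a change of slope into several steps costs extra energy.
2. Show on each line that the extra energy and the squared error control the variation of the error.
3. Sum over the lines and absorb the noise.

For a sequence $s=(s_0,\dots,s_m)$, let $\Phi(s)=\sum_k\varphi_2(|s_{k+1}-s_k|)$. Let $\Phi^-(s)$ be the same sum with one largest term omitted.

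**Lemma 1.** *For $m\ge1$ and all real $s_-,s_+$,*
$$\Phi(s)-\varphi_2(|s_+-s_-|)\ge\tfrac12\Phi^-(s)-\sqrt{|s_0-s_-|}-\sqrt{|s_m-s_+|}-1/n.$$

*Proof.* Let $d_1\ge d_2\ge\dots$ be the absolute increments and $\psi_k=\varphi_2(d_k)$. Since $d_k=\psi_k(\psi_k+2\sqrt\varepsilon)$,
$$\varepsilon+\sum_k d_k\le(\psi_1+\sqrt\varepsilon)^2+(\psi_1+2\sqrt\varepsilon)\Phi^-\le(\psi_1+2\sqrt\varepsilon+\Phi^-/2)^2.$$
Hence $\varphi_2(\sum_k d_k)\le\Phi-\Phi^-/2+1/n$. The triangle inequality and subadditivity finish the proof. □

The next lemma is an interpolation inequality. On an interval we write $Dg_x=g_{x+1}-g_x$.

**Lemma 2.** *Let $I$ be an interval of $m\le n$ integers, and let $g,\eta\colon I\to\mathbb R$ with $|\eta|\le2$. Put $a_x=Dg_x-\eta_x$ and*
$$E(I)=\sum_{x\in I}g_x^2+\sum_{x,\,x+1\in I}\big(|a_x|+\varphi_2(|D\eta_x|)\big).$$
*Then*
$$\sum_I|\eta|\le C\Big(E(I)+\frac1n+\min\Big\{\min_I|\eta|^{1/2},\ \Big|\sum_I\eta\Big|\Big\}\Big).$$

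*Proof.* Write $t_x=|\eta_x|$ and call $x$ *large* if $t_x\ge64/m^2$. For such $x$, the integer $r_x=\lceil8/\sqrt{t_x}\rceil$ lies in $[6,m]$. Choose an interval $J_x\subset I$ of $r_x$ points containing $x$. We claim that
$$E(J_x)\ge c\sqrt{t_x}.\tag{5}$$

If $\eta$ differs from $\eta_x$ by at least $t_x/2$ somewhere in $J_x$, this follows from subadditivity and (4). Otherwise $\eta$ has constant sign and modulus at least $t_x/2$ on $J_x$. Choose $p$ among the first and $q$ among the last $\lfloor r_x/3\rfloor$ points with $g_p^2,g_q^2\le CE(J_x)/r_x$. Telescoping gives
$$\sqrt{t_x}\le\frac{t_xr_x}6\le\Big|\sum_{z=p}^{q-1}\eta_z\Big|\le|g_p|+|g_q|+\sum_{z=p}^{q-1}|a_z|\le C\big(E(J_x)\sqrt{t_x}\big)^{1/2}+E(J_x),$$
which implies (5).

Scan the large points in order of decreasing $t_x$. Select $x$ if $J_x$ is disjoint from all previously selected intervals. If $x'$ is rejected because of $x$, then $|x-x'|\le2r_{x'}$, so
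$$t_{x'}\le\min\{t_x,\,C|x-x'|^{-2}\}.$$
Thus $x$ and the points rejected because of it contribute at most $C\sqrt{t_x}$ to $\sum_I|\eta|$. By (5) and disjointness, all large points together contribute at most $CE(I)$. The other points contribute at most $64/m$. If a large point exists, this is also at most $CE(I)$ by (5), and we are done.

If no point is large, put $t=\max_I t_x$. Then $\sum_I|\eta|\le mt\le8\sqrt t$, which suffices if $t\le n^{-2}$. For larger $t$, either $\eta$ oscillates by at least $t/2$, and then $\sqrt t\le CE(I)$ by (4), or $\eta$ has constant sign and modulus at least $t/2$. In the latter case $\sum_I|\eta|=|\sum_I\eta|\le C\min_I|\eta|^{1/2}$. □

Fix a scene and put $g=u-v$, $\eta=w-\omega$. For a line $L$ in direction $i$, let $R_L$ and $\Gamma_L$ collect the terms of $R$ and $\Gamma$ belonging to its edges and runs. Set
$$G_L=\sum_Lg^2,\qquad V_L=\sum_{e\subset L}|(\nabla g)_e|+\sum_L|\eta_i|,\qquad V_L'=\sum_L|\eta_{3-i}|.$$

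**Proposition 1.** *There are absolute constants $H\ge 4$ and $0<c_0\le1/384$ such that, for every line and every feasible $(u,w)$,*
$$R_L(u,w)-R_L(v,\omega)\ge2c_0V_L-c_0V_L'-\tfrac1{16}G_L-C\Gamma_L.\tag{6}$$

*Proof.* By symmetry let $L$ be a row. In each run $I$ choose an *anchor* minimizing $g^2+|\eta_1|+|\eta_2|$. Let $\theta_I$ be the square root of this minimum. For $0<\delta\le1$,
$$\theta_I\le\delta\sum_I\big(g^2+|\eta_1|+|\eta_2|\big)+\frac1{\delta|I|}.$$

Cut $L$ at the anchors into closed segments $P=[p,q]$. Every edge lies in one segment and every pixel in at most two. The two end segments contain no break, and each other segment contains exactly one. Let $\zeta(P)$ be the sum of $1/n$, the numbers $\theta_I$ of the anchors in $P$, and $\gamma_e$ if $P$ contains a break $e$. Then
$$\sum_P\zeta(P)\le2\delta(G_L+V_L+V_L')+C\Gamma_L/\delta.\tag{7}$$

Fix $P$. By subadditivity, the terms involving $\nabla w_2$ and $\nabla\omega_2$ on $P$ contribute at least $-\zeta$ to the left side of (6). Let $X$ be the contribution of the remaining terms on $P$. Let $G,V$ be the analogues of $G_L,V_L$ on $P$. We construct $Y\ge0$ with
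$$X\ge Y-2\zeta-2H^{-1/2}V,\qquad V\le C_1(Y+G+\zeta),\tag{8}$$
where $C_1\ge1$ does not depend on $H$.

Put $a=Dg-\eta_1$. Since $|\eta_1|\le2$, distinguishing $|a|\le4$ from $|a|>4$ gives
$$|a|\le2\varphi_1(|a|)+|Dg|^2.\tag{9}$$
We also use $\sum|Dg|^2\le4G$ and $|Dg|\le|a|+|\eta_1|$.

*Case 1: no break.* Take $Y=X$. By (9), $E(P)\le C(Y+G)$. As $P$ contains an anchor, Lemma 2 gives (8).

*Case 2: a break with $h_e<H$.* Take
$$Y=\sum_{x=p}^{q-1}\varphi_1(|a_x|)+\tfrac12\Phi^-(w_1|_P).$$
At the break, $\varphi_1(|a\pm h_e|)-\varphi_1(h_e)\ge\varphi_1(|a|)-2h_e$. Together with Lemma 1, applied with $s_-=\omega_1(p)$ and $s_+=\omega_1(q)$, this gives the first inequality in (8).

Delete the break and the edge omitted in $\Phi^-$. This splits $P$ into two or three intervals, each with $E\le C(Y+G)$. The two outer intervals contain anchors, so Lemma 2 bounds $\sum|\eta_1|$ on them by $C(Y+G+\zeta)$. If there is a middle interval $M$, the identity
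$$\sum_{x=p}^{q-1}\eta_1(x)=g_q-g_p-\sum_{x=p}^{q-1}a_x$$
then shows that $|\sum_M\eta_1|\le C(Y+G+\zeta)$. The second alternative in Lemma 2 now bounds $\sum_M|\eta_1|$, and (8) follows.

*Case 3: a break with $h_e\ge H$.* Let $Y$ be the contribution to $X$ of all other edges. At the break, the second-order term loses at most $\sqrt{\kappa_e}=\gamma_e$. The first-order term loses at most
$$\varphi_1(h_e)-\varphi_1(|h_e\pm a|)\le2|a|/\sqrt H\le2V/\sqrt H.$$
Both sides of the break contain an anchor. Lemma 2 therefore bounds all terms of $V$ except $|Dg|$ at the break. That term is at most $|g_p|+|g_q|$ plus the sum of the other $|Dg|$. This proves (8).

Now fix $c_0=1/(384C_1)$ and choose $H$ with $2H^{-1/2}\le3c_0$. From (8) we have $Y\ge Y/64\ge6c_0V-(G+\zeta)/64$. Hence the total contribution of $P$ is at least $3c_0V-G/64-4\zeta$. Summing over $P$ and using (7) with $\delta=c_0/8$ yields (6). □

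Because (6) involves one line at a time, it survives relaxation. A *relaxed point* $\mu$ consists of a finitely supported distribution of the feasible label $(u(x),w(x))$ at each pixel, and a coupling of the two distributions on each edge. Every term of $F$ involves one pixel or one edge, so termwise expectation defines $F(\mu)$. We use $\mathbb E_\mu$ in the same termwise sense. Ordinary pairs $(u,w)$ are relaxed points.

**Proposition 2.** *If $1\ge C_0\sigma\log n$, then with probability at least $1-n^{-2}$ all scenes and relaxed points satisfy*
$$\tfrac14\mathbb E_\mu\|g\|^2+\tfrac{c_0}2\mathbb E_\mu\big(\|\nabla g\|_1+\|\eta\|_1\big)\le F(\mu)-F(v,\omega)+C\big(\|v-f\|^2+\Gamma\big).\tag{10}$$

*Proof.* The columns of the pseudo-inverse $\nabla^\dagger$ have norm at most $C\sqrt{\log n}$ [8, Proposition 4]. Moreover,
$$\langle\xi,g\rangle=\langle(\nabla^\dagger)^\top\xi,\nabla g\rangle+n^{-2}\langle\xi,\mathbf 1\rangle\langle g,\mathbf 1\rangle.$$
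Gaussian tail bounds and a union bound show that, for large $C_0$ and with the stated probability,
$$|\langle\xi,g\rangle|\le\tfrac{c_0}2\big(\|\nabla g\|_1+\|g\|\big)\qquad\text{for all }g.\tag{11}$$

On each line, the couplings of $\mu$ define a Markov chain of labels. Take expectations in (6) under this chain and sum over all lines. We obtain
$$\mathbb E_\mu R(u,w)-R(v,\omega)\ge c_0\mathbb E_\mu\big(\|\nabla g\|_1+\|\eta\|_1\big)-\tfrac18\mathbb E_\mu\|g\|^2-C\Gamma.\tag{12}$$
With $\bar g=\mathbb E_\mu g$, the data terms differ by
$$\tfrac12\mathbb E_\mu\|g\|^2+\langle\bar g,v-f\rangle-\langle\bar g,\xi\rangle.\tag{13}$$
Add (12) and (13). Then (10) follows from (11), Jensen's inequality, $\Gamma\ge2$, and
$$\|\bar g\|\big(\|v-f\|+1\big)\le\tfrac18\|\bar g\|^2+2\big(\|v-f\|+1\big)^2.\qquad\square$$

*Proof of Theorem 1.* Apply (10) to $(u,w)$, use $F(v,\omega)\ge\min F$ and $\|u-f\|^2\le2\|g\|^2+2\|v-f\|^2$, and take the infimum over scenes. □

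### 3.3. Algorithmic realization

In units where $\lambda=1$, the algorithm is as follows.

1. **Relax.** Restrict all label coordinates to $n^{-2}\mathbb Z$, with $|u(x)|\le2\|y\|+2n$. Minimizing $F(\mu)$ is then a linear program. Solve it to additive accuracy 1, and put $\bar u=\mathbb E_\mu u$.
2. **Round.** Choose $\tau$ uniformly in $(0,2)$ and bisect $[\tau-3,\tau+1)$ recursively. The cells of level $j$ have length $2^{2-j}$. Give each cell $N$ an independent uniform number $U_N\in(0,1)$. To round a distribution $\pi$, descend from the root, going left at $N$ if $U_N<\pi(\text{left half of }N)/\pi(N)$. Round the distribution of each $w_i(x)$ in this way, using the same random numbers for all pixels. Call the result $W$.
3. **Refine.** If $\varepsilon>0$, run IRL1 from $(\bar u,W)$.

The descent selects a point with law $\pi$. On our labels it is determined after $O(\log n)$ levels.

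**Theorem 2.** *Steps 1 and 2 take time polynomial in $n$ and $\|y\|/\lambda$. On the event of Theorem 1,*
$$\|\bar u-f\|^2\le CB(f),\qquad \mathbb E\,F(\bar u,W)\le\min F+CB(f)\log^2n,$$
*where the expectation is over the rounding. The iterates of Step 3 satisfy*
$$\mathbb E\sup_k\|u^k-f\|^2\le CB(f)\log^2n.$$

On a fixed roof, the regularizer alone grows like $\sqrt n$ up to logarithms. Rounding must therefore preserve the cost of each crease with factor exactly one. This is the content of the next lemma.

**Lemma 3.** *Let $s=(s_0,\dots,s_m)$ be a random sequence in $n^{-2}\mathbb Z\cap[-1,1]$. Let $S$ be obtained by rounding its marginals. Then $\mathbb E\Phi(S)\le C\log n\,\mathbb E\Phi(s)$. If $m\ge1$ and $s_\pm\in[-1,1]$ are fixed, then also*
$$\mathbb E\Phi(S)\le\varphi_2(|s_+-s_-|)+C\log^2n\ \mathbb E\Delta,\tag{14}$$
*where $\Delta=\Phi^-(s)+\sqrt{|s_0-s_-|}+\sqrt{|s_m-s_+|}+1/n$.*

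*Proof.* For $j\ge1$, let $k_j(s)$ count the steps of $s$ that change the cell of level $j$. A step of size $t$ does so with probability at most $\min\{1,2^jt\}$, and
$$\sum_{j\ge1}2^{-j/2}\min\{1,2^jt\}\le C\sqrt t.\tag{15}$$
Conversely, a step that first changes cells at level $j$ costs at most $C2^{-j/2}$.

*One move.* Fix $\tau$ and $j$. Pass from each marginal to the next by moving the masses of the finitely many realizations of $s$ one at a time. Inserting these intermediate distributions can only increase the number of cell changes of the rounded sequence. A move within a cell of level $j$ causes no such change.

Consider a move of mass $z$ between different cells of level $j$, and let $N_0$ be the smallest cell containing both. We compare the descents before and after the move. They part at a cell $N$ with probability at most the smaller of the two masses of $N$ times the change in its splitting ratio. At $N_0$ this is $z$.

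Let $N\subsetneq N_0$ be a cell of level less than $j$ containing the source. Before the move, let $\pi_1$ be the mass of its half containing the source, and $\pi_2$ the mass of the other half. The descents part at $N$ with probability at most
$$(\pi_1+\pi_2-z)\Big(\frac{\pi_2}{\pi_1+\pi_2-z}-\frac{\pi_2}{\pi_1+\pi_2}\Big)=\frac{z\pi_2}{\pi_1+\pi_2},\tag{16}$$
which is read as zero if the move empties $N$. The same bound holds on the side of the target, with masses taken after the move. No other splitting ratio above level $j$ changes.

On each side, at most $J=C\log n$ cells have $\pi_2>0$. This remains true if $s_-$ and $s_+$ are added to the labels. Thus the move causes a change with probability at most $(2J+1)z$, and $\mathbb Ek_j(S)\le(2J+1)\mathbb Ek_j(s)$. Together with (15) and (4), this proves the first claim.

*Surplus changes.* Extend both sequences by the endpoints $s_-$ and $s_+$. Rounding leaves these deterministic endpoints fixed. Put
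$$\nu_j(s)=k_j(s_-,s,s_+)-k_j(s_-,s_+)\ge0.$$
Still for fixed $\tau$, let $\rho=\mathbb P(\nu_j(s)>0)$. Realizations with $\nu_j>0$ have at most $2\nu_j$ changes. They contribute at most $2(2J+1)\mathbb E\nu_j(s)$ to the expected number of changes after rounding.

Call the other realizations *clean*. If $s_-$ and $s_+$ share a cell of level $j$, clean realizations never leave it. Otherwise each moves exactly once, from the cell of $s_-$ to that of $s_+$. For these moves, $\pi_2\le\rho$ in (16). On the source side, $\pi_1$ is at least the clean mass that has not yet moved. On the target side, it is at least the clean mass that has moved. Both include the current mass $z$. Hence the clean moves contribute at most
$$k_j(s_-,s_+)+2J\int_0^1\frac{\rho}{\rho+t}\,dt.$$
Since $\rho\log(1+1/\rho)\le C\rho\log n+1/n$ and $\rho\le\mathbb E\nu_j(s)$, we obtain
$$\mathbb E\nu_j(S)\le C\log^2n\,\big(\mathbb E\nu_j(s)+1/n\big).\tag{17}$$

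*Summation over levels.* Let $j$ be the first level with $\nu_j(S)>0$. At most one step changes the cell of level $j-1$. If such a step exists, it joins the cells of $s_-$ and $s_+$, so it costs at most $\varphi_2(|s_+-s_-|)+C2^{-j/2}$. All other steps together cost at most $C\sum_{l\ge j}2^{-l/2}(\nu_l(S)+1)$. As $\nu_j(S)\ge1$,
$$\Phi(S)\le\varphi_2(|s_+-s_-|)+C\sum_{l\ge1}2^{-l/2}\nu_l(S).\tag{18}$$
If no such $j$ exists, the extended sequence has at most one nonzero step, and (18) holds as well.

Finally, $\nu_l(s)$ is at most twice the number of cell changes at level $l$ among the steps of $(s_-,s,s_+)$ other than the one omitted in $\Phi^-(s)$. Indeed, $\nu_l(s)$ vanishes if this number does, and exceeds it by at most one otherwise. By (15) and (4), the average of $\sum_l2^{-l/2}\nu_l(s)$ over $\tau$ is at most $C\Delta$. Now (17) and (18) give (14). □

*Proof of Theorem 2.* The number of labels is polynomial, which gives the running time. Fix a scene and put $b=\|v-f\|^2+\Gamma$. We may assume $\|v-f\|\le\|f\|$, since otherwise the zero scene has smaller $b$. By (11), $\|\xi\|_\infty\le1$, so $\|v\|_\infty\le2\|y\|+2n$.

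Round $v$ and $\omega$ towards zero to the label grid. This changes the data term by at most $C(1+\|v-f\|)$, the first-order term by at most $C$, and the second-order term by at most $C/n$ per break. There are at most $n\Gamma$ breaks. Hence $F(\mu)\le F(v,\omega)+Cb$, and (10) gives
$$\mathbb E_\mu\big(\|g\|^2+\|\nabla g\|_1+\|\eta\|_1\big)\le Cb.\tag{19}$$
In particular, $\|\bar u-f\|^2\le Cb$.

By (11), (13), and (19), the data and first-order terms of $\mu$ differ from those of $(v,\omega)$ by at most $Cb$ in absolute value. The second-order term of $\mu$ therefore exceeds that of $\omega$ by at most $Cb$.

For each line and each component $i$, choose in every run $I$ a deterministic anchor $p$ minimizing $\mathbb E_\mu|\eta_i(p)|$. Then
$$\mathbb E_\mu\sqrt{|\eta_i(p)|}\le\sum_I\mathbb E_\mu|\eta_i|+1/|I|,$$
and these quantities sum to at most $Cb$. Cut the lines at the anchors. On a segment containing a break, define $\Delta$ as in Lemma 3, where $s$ is the sequence of values of $w_i$ under the Markov chain and $s_\pm$ are the two values of $\omega_i$. On an end segment put $\Delta=\Phi(s)$. Lemma 1 and the bound on the second-order term give $\sum\mathbb E\Delta\le Cb$.

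By Lemma 3, the expected second-order term of $W$ exceeds that of $\omega$ by at most $Cb\log^2n$. Rounding preserves marginals, so $\mathbb E\|W-\omega\|_1\le Cb$. By (11) and (19), the other two terms of $F(\bar u,W)$ exceed those of $F(v,\omega)$ by at most $Cb$ in expectation. Thus
$$\mathbb E F(\bar u,W)\le F(v,\omega)+Cb\log^2n.$$
Applying (10) to a global minimizer gives $F(v,\omega)\le\min F+Cb$. We take the infimum over scenes.

An IRL1 step minimizes an upper bound of $F$ that is exact at the current point, so it never increases $F$ [12, Proposition 1]. The last claim follows from Theorem 1. □

## 4. Computer vision applications

We return to the original units.

### 4.1. Denoising of depth maps and images

Call a convex polygon $P$ *$A$-fat* if it contains a disc of radius $\operatorname{diam}(P)/A$.

**Corollary 1.** *Let $[0,n+1]^2$ be tiled by $K$ convex $A$-fat polygons. Let $f$ be continuous and affine on each of them, with oscillation at most $M$ and partial derivatives in $[-\lambda,\lambda]$. Then*
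$$B(f)\le CAK(\lambda^2\log n+\lambda M).$$
*In particular, $B(f)\le CAK\sigma^2\log^3n$ if $\lambda=C_0\sigma\log n$ and $M\le\sigma\log^2n$.*

*Proof.* After an arbitrarily small translation, no pixel lies on a side of a polygon, and the tiling defines a scene. The approximation error caused by the translation tends to zero.

The length of a horizontal chord of $P$ is a concave function of its height. By fatness it is at least $2t/A$, where $t$ is the distance to the nearer end of the range of heights. The number of pixels in a run is at least half the length of its chord. Hence $1/|I|\le\min\{1,A/t\}$. Columns are analogous, so $P$ contributes at most $CA\log n$ to the sum over runs.

By continuity, $h_e$ is at most twice the largest absolute partial derivative of a polygon meeting $e$. In particular $h_e<H\lambda$. A polygon meets at most two breaks per line, hence at most $C(1+\operatorname{diam}P)$ breaks in all. Its partial derivatives are bounded by $\min\{\lambda,AM/\operatorname{diam}P\}$. Thus $\sum_eh_e\le CK(\lambda+AM)$. □

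The same weight works for smooth images. Fix $\sigma>0$ and let $f(x)=f_0(x/(n+1))$ with $f_0\in C^2([0,1]^2)$. Interpolation on a uniform mesh of $2k^2$ triangles has squared error $O(n^2k^{-4})$. For large $n$, Corollary 1 applies to the interpolant, and optimizing $k$ gives
$$B(f)=O(n^{2/3}\log^2n).$$
This is the minimax rate $n^{2/3}$ [16] up to logarithms.

Discontinuities of height at least $H\lambda$ may be curved. Between parallel planes they enter (3) only through the run lengths. Between planes of slope $O(\lambda/n)$, a discontinuity of length $O(n)$ adds $O(\lambda^2\sqrt n)$.

### 4.2. Image deconvolution

Let $T$ be a linear operator such that $(Tu)(x)$ is a convex combination of the values of $u$ within distance $r$ of $x$. It need not be invertible. We observe $y=Tf+\xi$ and minimize $\frac12\|Tu-y\|^2+R(u,w)$ subject to $0\le u\le M$ and $\|w\|_\infty\le\lambda$.

**Corollary 2.** *Let $f$ be a scene of complexity $\Gamma$ with values in $[0,M]$. If $\lambda\ge C_r(M+\sigma\log n)$, where $C_r$ depends only on $r$, then with probability at least $1-n^{-2}$ every global minimizer satisfies $\|u-f\|^2\le C\Gamma$.*

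*Proof.* Scale to $\lambda=1$ and put $g=u-f$. We have $\|g-Tg\|_\infty\le2M$, and $\|g-Tg\|_1\le C_r'\|\nabla g\|_1$ by locality. For large $C_r$, it follows that
$$\|g\|^2\le2\|Tg\|^2+c_0\|\nabla g\|_1.$$
The norm of $T$ is bounded in terms of $r$, so the proof of (11) applies to $T^\top\xi$. Comparing the minimizer with the scene and using (12) gives $0\ge\frac18\|g\|^2-\frac{c_0}2\|g\|-C\Gamma$. □

### 4.3. Comparison with convex regularizers

Let $\sigma>0$ and $\lambda=C_0\sigma\log n$, where we may assume $\lambda\ge\sigma$. Put $h=H\lambda$. Let $\mathcal S$ consist of the images with values in $\{0,h\}$ that vanish for $x_1+x_2<n+1$ and equal $h$ for $x_1+x_2>n+1$. They are scenes with two flat facets. Summing the reciprocal run lengths gives
$$B(f)\le C\sigma^2\log^3n\qquad\text{for all }f\in\mathcal S.$$

**Theorem 3.** *Let $\mathcal R$ be any proper, lower semicontinuous convex function, possibly depending on $n$ and $\sigma$. Then $\hat u=\arg\min_u\big(\frac12\|u-y\|^2+\mathcal R(u)\big)$ satisfies*
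$$\max_{f\in\mathcal S}\mathbb E\|\hat u-f\|^2\ge\sigma^2n/8.$$

*Proof.* Choose $f$ uniformly in $\mathcal S$. Fix one of the $n$ free pixels $x$ and condition on all other observations. The proximal map is nonexpansive, so $\hat u(x)=\chi(y(x))$ for a 1-Lipschitz function $\chi$.

For $t\in[\sigma,2\sigma]$, pair the outcomes $(f(x),\xi(x))=(0,t)$ and $(h,-t)$, which have equal density. Their errors $\chi(t)$ and $\chi(h-t)-h$ differ by at least $2t$, since $h\ge4\sigma$. The mean of their squares is therefore at least $\sigma^2$. Finally, $\mathbb P(\sigma\le\xi(x)\le2\sigma)>1/8$. Sum over $x$. □

### 4.4. The choice of the potential

Let $\sigma=1$. In (1), allow any continuous, concave, nondecreasing potentials that vanish at zero, and any bound $\|w\|_\infty\le\beta$ with $1\le\beta\le\infty$. We assume that the first-order potential is nearly linear below the noise level:
$$\alpha(t-t^2)\le\varphi_1(t)\le\alpha t\qquad\text{for some }\alpha\ge0\text{ and all }t\ge0.\tag{20}$$
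This includes (2) with $\lambda\ge1$. It also includes coordinate-wise convex TGV with arbitrary weights.

A *test pyramid* is an image $f(x)=\kappa(s-|x-x_0|_1)_+$, where $x_0$ is a central pixel, $s\le n/8$ is a positive integer, and $0<\kappa s\le1$. Consider two conditions:

**(C1)** For $y=\xi$, with probability at least $1/2$ some minimizer has $\|u\|^2\le Q$.

**(C2)** For every noise-free test pyramid $y=f$, some minimizer has $\|u-f\|^2\le Q$.

By Theorem 1, the model (2) with $\lambda=C_0\log n$ satisfies both with $Q=C\log^3n$. Indeed, the four faces of a pyramid are estimated as in Corollary 1, and all runs on the ground have length at least $cn$.

**Theorem 4.** *If (C1) and (C2) hold with $1\le Q\le cn^{1/3}$, then*
$$cQ^{-1/2}\sqrt t\le\varphi_2(t)\le CQ^7\sqrt t\qquad\text{for all }n^{-2}\le t\le1.$$

*Proof.* Put $\Lambda(r)=r\varphi_2(r^{-2})$. By monotonicity and concavity, for $r\le r'$ each of $\Lambda(r),\Lambda(r')$ is at most $r'/r$ times the other. It therefore suffices to prove, for integers $r$,
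$$\Lambda(r)\ge c\quad\text{if }1\le r\le cn/\sqrt Q,\qquad\qquad \Lambda(r)\le CQ^5\quad\text{if }CQ^2\le r\le cn/Q.$$

*Lower bound.* Choose $m\ge cn^2/r^2$ disjoint square blocks of side $2r+3$. In each, center a multiple $\psi$ of $(r-|x|_1)_+$ with $\|\psi\|=1$. Its field of forward differences has $O(r)$ jumps, each of size $O(r^{-2})$.

Let $(u,w)$ be a minimizer for $y=\xi$, and suppose that $u$ has norm at most $1/8$ on a block. For $t=\pm1/4$, replace $(u,w)$ by $(u+t\psi,w+t\nabla\psi)$ and clip the slopes to $[-\beta,\beta]$. Clipping increases neither regularization term, because $|\nabla(u+t\psi)|\le1$ on the block. Minimality and subadditivity give
$$|\langle\xi-u,\psi\rangle|\le\tfrac18+C\Lambda(r).$$
If $\Lambda(r)$ is below a small constant, this forces $|\langle\xi,\psi\rangle|<1$.

For large $m$, with probability greater than $1/2$ at least $m/10$ blocks have $|\langle\xi,\psi\rangle|\ge1$. Then (C1) implies $Q\ge m/640$, which is false for $r\le cn/\sqrt Q$.

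Similarly, varying $u$ at one pixel gives $|\xi(x)-u(x)|\le4\alpha$. If $\alpha<1/8$, then (C1) implies $Q\ge n^2/40$. Hence $\alpha\ge1/8$.

*Upper bound.* Set $c_1=1/24576$ and $k=\lceil24Q/c_1^2\rceil$. For $16k^2\le r\le n/(8k)$, take the test pyramid $f$ with
$$s=kr,\qquad\kappa=c_1/r^2,\qquad\text{and put}\quad U=\kappa rs=c_1k.$$
Let $(u,w)$ be the minimizer from (C2). We show that $w$ must vary on many lines, since otherwise flattening a ridge would lower the energy.

Let $f'$ be the average of the two horizontal translates of $f$ by $\pm8r$. This does not increase the total vertical variation or the variation of any row. On at least $s$ rows it lowers the peak by $8\kappa r$ and keeps the row unimodal. Hence $\|\nabla f'\|_1\le\|\nabla f\|_1-16U$.

Moreover $|f'-f|\le8\kappa r$, and the difference is supported on at most $48r$ pixels in each of at most $2s$ rows. Thus $\frac12\|f'-f\|^2\le3072c_1U\le\alpha U$, and
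$$F(u,w)\le F(f',0)\le\alpha\big(\|\nabla f\|_1-15U\big).\tag{21}$$

Fewer than $4s$ lines meet the support of $f$. Call such a line *good* if the component of $w$ in its direction oscillates along it by at most $\kappa/(4k)$. On a good line $L$, use coordinates centered at the peak, whose height is $h_L\le\kappa s$. For $0\le j<r$, sum $Du-w$ with a plus sign on the $2s$ edges left of $j$ and with a minus sign on the $2s$ edges right of $j$. This gives
$$\sum_L|Du-w|\ge2u(j)-u(j-2s)-u(j+2s)-\kappa r/2.$$
We have $f(j\pm2s)=0$ and $f(j)\ge h_L-\kappa j$. Let $Q_L$ be the squared error on $L$. Averaging over $j$ and applying Cauchy–Schwarz yields
$$\sum_L|Du-w|\ge2h_L-\tfrac32\kappa r-\sqrt{6Q_L/r}=:t_L.$$
As $t_L\le2\kappa s$, subadditivity and (20) show that the first-order cost of $L$ is at least $\alpha(t_L-4\kappa^2s^2)$.

Let $d$ be the number of lines that meet the support and are not good. We have $\sum_L2h_L=\|\nabla f\|_1$. Also $\sum_LQ_L\le2Q$, since each pixel lies on two lines. Therefore
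$$
\begin{aligned}
F(u,w)&\ge\alpha\big(\|\nabla f\|_1-2\kappa sd-6U-\sqrt{48kQ}-16\kappa^2s^3\big)\\
&\ge\alpha\big(\|\nabla f\|_1-2\kappa sd-9U\big).
\end{aligned}
$$
Comparison with (21) gives $d\ge3r$. Each of these lines has second-order cost at least $\varphi_2(\kappa/(4k))$, so
$$r\varphi_2\Big(\frac{c_1}{4kr^2}\Big)\le F(u,w)\le F(0,0)\le2\kappa^2s^4\le k^4.$$
By concavity, $\Lambda(r)\le Ck^5\le CQ^5$. □

**Corollary 3.** *Assume (20), and let $\varphi_2(t)=\alpha_2((t+\varepsilon)^p-\varepsilon^p)$ with $0<p\le1$ and arbitrary $\alpha_2,\varepsilon\ge0$. If (C1) and (C2) hold with $Q\ge1$, then*
$$Q\ge c_p\,n^{|2p-1|/15}.$$
*For convex TGV, $Q\ge cn^{2/15}$.*

*Proof.* We may assume $Q\le cn^{1/3}$. By Theorem 4, $\varphi_2(t)/\sqrt t$ is positive and varies by a factor of at most $CQ^{15/2}$ on $[n^{-2},1]$. If $\varepsilon\ge1/n$, it varies by at least $c_p\sqrt n$ on $[n^{-2},n^{-1}]$. Otherwise it varies by at least $c_pn^{|p-1/2|}$ on $[n^{-1},1]$. For $p=1$ it varies by the factor $n$ on the whole interval. □

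## 5. Conclusion

Non-convex TGV with square-root potentials recovers roofs at the parametric rate and smooth images at the minimax rate, up to logarithms and with the same weight. No convex regularizer satisfies its oracle inequality, and under (20) no other second-order exponent does. On such data the energy can also be minimized almost globally in polynomial time.

The linear program is large, so it establishes tractability and is not meant as a practical solver. The guarantee for IRL1 relies on our starting point. Whether a cheaper initialization suffices remains open.
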